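# Half the Log-Determinant Suffices: Closed Loop Identification and Order Selection with a Single Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed loop error bounds for least squares impulse response estimates usually treat the regressors as arbitrary predictable vectors, and pay the log-determinant of their Gram matrix. A controller, however, chooses one number per step, and successive regressors are shifts of each other. We ask how much of this price it can really impose. For a single input system started at rest, with conditionally sub-Gaussian noise and any causal feedback, only every second eigenvalue contributes. The log-determinant is therefore at least halved, up to a remainder of order $m\log(m+\log t)$ for $m$ taps, bounded inputs, and fixed ridge and confidence parameters. For bounded inputs whose smallest Gram eigenvalue grows at least like $t^\gamma$, $0\le\gamma<1$, the worst case coefficient of $\log t$ in the squared self normalized error is exactly $(1-\gamma)\lfloor (m-1)/2\rfloor$. With two inputs the reduction fails. Finally, for these bounded scalar inputs, a bounded range of orders and persistent excitation at the true order, we characterize the penalties $p(m)\log t$ that are consistent under all feedback. The critical penalty is quadratic in $m$, and BIC can fail on a plant with two taps.**

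***Index Terms*—Closed Loop System Identification, Self Normalized Martingales, Model Selection**

## I. Introduction

When an impulse response is estimated from closed loop data, the input depends on past noise, and least squares can fit more of that noise than it would in open loop. The size of this effect determines both the width of a confidence set and the penalty needed to select a model order.

Jones and Dahleh [1] select the order under arbitrary feedback by minimizing an error bound. Their noise term is the log-determinant in the self normalized inequality of [2], [3], which is also standard elsewhere in finite sample identification [4], [5]. That inequality does not use the Toeplitz structure of the regression matrix. This paper asks whether the structure limits what feedback can do.

For general regressors with Gram matrix $V$, the logarithmic growth goes back to Lai and Wei [6]. They also gave an example with two regressors in which it occurs. Further lower bounds appear in [7], [8]. Whitehouse, Wu and Ramdas [9] bound the error through the condition number of $V$. The closest upper bound we know is due to Janz [10]. For bounded increments, and under a growth condition on $\lambda_{\min}(V)$, it has the asymptotic form $\log\det(V/\lambda_{\min})+2\log\log\lambda_{\min}$. We show that for lagged scalar inputs the determinant term can be multiplied by $1/2$, with an iterated logarithm remainder when the inputs are bounded. No smaller factor works for all orders.

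For order selection, the classical penalties of Schwarz (BIC) [11] and of Hannan and Quinn [12] are linear in the order. Sufficient conditions for consistency with stochastic regressors are given in [13], [14], and minimal penalties for independent data are studied in [15]. We obtain a necessary and sufficient condition on penalties of the form $p(m)\log t$ for finite impulse response (FIR) plants under bounded feedback.

Our upper bound uses Robbins' method of mixtures [16], with a Jensen step familiar from variational proofs [17]. The new ingredient is a mixing density built from Hurwitz determinants. Our lower bound realizes the mechanism of the example in [6] with a bank of oscillators.

Section II fixes notation and Section III poses the problem. Section IV contains the results and their proofs. Section V evaluates them in examples, and Section VI concludes.

## II. Notation and Preliminaries

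The plant has one input and starts at rest:
$$y_t=\sum_{i\ge1}g_iu_{t-i}+e_t\quad(t\ge1),\qquad u_s=0\quad(s<0).\tag{1}$$
Both $u_t$ and $e_t$ are adapted to a filtration $(\mathcal F_t)$, and
$$\mathbb E[\exp(ae_t)\mid\mathcal F_{t-1}]\le\exp(a^2\sigma^2/2)\qquad\text{for all real }a.$$
The feedback may be nonlinear, time varying and randomized. *Gaussian noise* means that $e_t$ is $N(0,\sigma^2)$ and independent of $\mathcal F_{t-1}$.

For a model order $m$ and a ridge parameter $\lambda>0$, put
$$x_{m,t}=(u_{t-1},\dots,u_{t-m})^\top,\qquad V_{m,t}=\sum_{s=1}^tx_{m,s}x_{m,s}^\top,\qquad S_{m,t}=\frac1\sigma\sum_{s=1}^tx_{m,s}e_s .$$
Dropping subscripts, let $\bar V=V+\lambda I$ and
$$\bar Q=S^\top\bar V^{-1}S,\qquad Q=S^\top V^\dagger S=\max_\theta\,(2\theta^\top S-\theta^\top V\theta).$$

Throughout, $d=m-1$ and $k=\lfloor(m-1)/2\rfloor$. We identify $\theta\in\mathbb R^m$ with the polynomial $\sum_{i=0}^d\theta_iz^i$, and $|\theta|$ is its Euclidean norm. Eigenvalues are listed in decreasing order. For a positive definite $m\times m$ matrix $X$, define
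$$\Lambda(X)=\sum_{j=1}^{k}\log\frac{\lambda_{2j}(X)}{\lambda_m(X)} .$$
Since $\lambda_{2j}\le\lambda_{2j-1}$,
$$\Lambda(X)\le\frac12\log\det\frac{X}{\lambda_m(X)},\qquad \Lambda(X)\le k\log\frac{\lambda_1(X)}{\lambda_m(X)}.\tag{2}$$
We also use
$$P(X)=\exp(-\Lambda(X))\det X=\lambda_m(X)^{\lfloor m/2\rfloor}\prod_{j\text{ odd}}\lambda_j(X),$$
which is increasing in the positive semidefinite order.

**Definition II.1.** The input has *excitation exponent $\gamma$ at order $m$* if $\liminf_t t^{-\gamma}\lambda_{\min}(V_{m,t})>0$ almost surely.

Exponent $1$ is persistent excitation. Exponent $0$ only requires that the input is not identically zero, because the $m$ regressors following the first nonzero input form a triangular basis.

## III. Motivation and Problem Formulation

Let $G_m=(g_1,\dots,g_m)^\top$, and let $\tau_s=\sum_{i>m}g_iu_{s-i}$ be the truncation error. The ridge estimate satisfies $\hat G_m-G_m=\bar V^{-1}(\sigma S-\lambda G_m+\sum_sx_s\tau_s)$. Hence
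$$\|\hat G_m-G_m\|_{\bar V}\le\sigma\bar Q^{1/2}+\sqrt\lambda\,|G_m|+\Big(\sum_{s\le t}\tau_s^2\Big)^{1/2}.\tag{3}$$
If the plant is FIR of order $n\le m$, the least squares residual sums of squares satisfy
$$(\mathrm{RSS}_{n,t}-\mathrm{RSS}_{m,t})/\sigma^2=Q_{m,t}-Q_{n,t}.\tag{4}$$
Estimation and order selection thus lead to the same question: how large can a controller make $Q$?

### A. What a controller can do

The following heuristic suggests the answer; it is not used in the proofs. An estimation error $\theta$ goes uncorrected as long as new regressors are nearly orthogonal to it. Free regressors can excite all $m-1$ orthogonal directions, and each direction adds about $\log t$ to $Q$.

For lagged inputs, $\theta^\top x_t=0$ is a difference equation. Its bounded persistent solutions are sinusoids at the zeros of $\theta(z)$ on the unit circle. Noise moves such a zero in two directions, but a change of frequency can follow only one of them. Each conjugate pair of zeros should therefore contribute one $\log t$ rather than two, and there are at most $k$ pairs.

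## IV. Self Normalized Bounds With Shifted Regressors

We begin with the benchmark.

**Theorem IV.1** (Abbasi-Yadkori, Pál and Szepesvári [2])**.** *For any predictable regressors, with probability at least $1-\delta$, for all $t$,*
$$\bar Q_t\le\log\det(\bar V_t/\lambda)+2\log(1/\delta).$$

Its proof averages exponential supermartingales over a Gaussian density. We replace the Gaussian by a density that is large on the unit ellipsoid of every positive definite Toeplitz matrix.

Define the Cayley transform on polynomials of degree at most $d$ by
$$(\mathcal C\theta)(s)=(1+s)^d\,\theta\Big(\frac{1-s}{1+s}\Big).$$
Its matrix has integer entries. Also $\mathcal C^2=2^dI$, so $(\det\mathcal C)^2=2^{dm}$.

For $a\in\mathbb R^m$, let $H(a)=(a_{2i-j})_{i,j=0}^d$ be the Hurwitz matrix, where $a_l=0$ for $l\notin[0,d]$. Let $D_j(\theta)$ be the leading principal minor of size $j+1$ of $H(\mathcal C\theta)$.

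**Lemma IV.2.** *The polynomials $D_0,\dots,D_d$ are nonzero, and*
$$f(\theta)=\frac{|\det\mathcal C|}{|D_d(\theta)|}\prod_{j=0}^d\frac1{4\,(1+|\log|D_j(\theta)||)^2}$$
*is a probability density on $\mathbb R^m$.*

*Proof.* We use Routh's elimination [18]. The first row of $H(a)$ is $(a_0,0,\dots,0)$. Deleting this row and the first column leaves $(a_{2i-j+1})_{i,j=0}^{d-1}$.

Suppose $a_1\ne0$. For every odd $j$, subtract $a_0/a_1$ times column $j-1$ from column $j$. This preserves the leading minors and produces $H(a')$, where $a'\in\mathbb R^{m-1}$ is given by
$$a'_l=a_{l+1}\quad(l\text{ even}),\qquad a'_l=a_{l+1}-\frac{a_0}{a_1}a_{l+2}\quad(l\text{ odd}).$$
The map $a\mapsto(a_0,a')$ translates $a_2,a_4,\dots$ by functions of the other coordinates, so it preserves Lebesgue measure.

Put $r_j=D_j/D_{j-1}$, with $D_{-1}=1$. By induction, $a=\mathcal C\theta\mapsto(r_0,\dots,r_d)$ is a measure preserving bijection outside null sets. Consequently
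$$\frac{|\det\mathcal C|\,\mathrm d\theta}{|D_d|}=\prod_j\frac{\mathrm dr_j}{|r_j|}.$$
On each of the $2^m$ orthants, substitute $\ell_j=\log|D_j|=\sum_{i\le j}\log|r_i|$. The measure becomes $\prod_j\mathrm d\ell_j$, and each remaining factor of $f$ integrates to $1/2$. □

The next lemma is where the shift structure enters.

**Lemma IV.3.** *For every real symmetric positive definite Toeplitz matrix $T$ of size $m$ and every $\theta\in\mathbb R^m$,*
$$D_d(\theta)^2\,P(T)\le(\det\mathcal C)^2\,(m^3\,\theta^\top T\theta)^m .$$

*Proof.* Every positive semidefinite Toeplitz matrix is the moment matrix of a nonnegative measure on the circle (the Carathéodory–Toeplitz theorem [19]). Applying this to $T-\lambda_m(T)I$ gives a measure $\mu\ge\lambda_m(T)\,\mathrm d\omega/2\pi$ with
$$q^\top Tq=\int|q(\mathrm e^{\mathrm i\omega})|^2\,\mathrm d\mu\qquad(q\in\mathbb R^m).$$
Let $\mathcal X$ be the space of real polynomials of degree at most $d$ in $\cos\omega$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_0$ for the norms of $L^2(\mu)$ and $L^2(\mathrm d\omega/2\pi)$. Let $\eta_1\ge\dots\ge\eta_m$ be the eigenvalues of $\|\cdot\|_\mu^2$ relative to $\|\cdot\|_0^2$ on $\mathcal X$. All of them are at least $\lambda_m(T)$.

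*Step 1: eigenvalues.* Write $q(\mathrm e^{\mathrm i\omega})=F_q+\mathrm i\sin\omega\,\tilde F_q$, where
$$F_q=\sum_lq_l\cos l\omega,\qquad \tilde F_q=\sum_lq_l\frac{\sin l\omega}{\sin\omega}.$$
Both functions lie in $\mathcal X$. Pointwise, $F_q^2+\tilde F_q^2\le|q|^2\sum_{l=0}^d(1+l^2)\le m^3|q|^2$.

Suppose $2j-1\le m$. Choose a subspace of $\mathcal X$ of codimension $j-1$ on which $\|F\|_\mu^2\le\eta_j\|F\|_0^2$. Requiring both $F_q$ and $\tilde F_q$ to lie in it imposes at most $2j-2$ linear conditions on $q$. Under these conditions,
$$q^\top Tq\le\|F_q\|_\mu^2+\|\tilde F_q\|_\mu^2\le m^3\eta_j|q|^2.$$
The Courant–Fischer theorem gives $\lambda_{2j-1}(T)\le m^3\eta_j$. Using $\eta_j\ge\lambda_m(T)$ for the other $\lfloor m/2\rfloor$ indices, we obtain
$$P(T)\le m^{3m}\prod_j\eta_j.\tag{5}$$

*Step 2: the Hurwitz determinant.* Define $L:\mathbb R^m\to\mathcal X$ by
$$Lq=\operatorname{Re}\big[\theta(\mathrm e^{\mathrm i\omega})\,q(\mathrm e^{-\mathrm i\omega})\big],$$
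and use the basis $1,\cos\omega,\dots,\cos^d\omega$ of $\mathcal X$.

Put $z=(1-s)/(1+s)$, so that $(z+z^{-1})/2=(1+s^2)/(1-s^2)$. Then
$$(\mathcal C\theta)(s)\,(\mathcal Cq)(-s)=(1-s^2)^d\,\theta(z)\,q(1/z).$$
Replacing $s$ by $-s$ inverts $z$, so the even part of this polynomial is $(\mathcal CLq)(-s^2)$.

The matrix $H(a)$ sends a polynomial $b$ to the even coefficients of $ab$. With $J=\operatorname{diag}((-1)^i)$, we have therefore shown that $H(\mathcal C\theta)J\mathcal C=J\mathcal CL$. Thus $|\det L|=|D_d(\theta)|$.

*Step 3: volumes.* The basis $1,\sqrt2\cos\omega,\dots,\sqrt2\cos d\omega$ is orthonormal for $\|\cdot\|_0$. Its leading coefficients as polynomials in $\cos\omega$ have product $2^{d^2/2}$. The Gram determinant of $L1,Lz,\dots,Lz^d$ in $L^2(\mu)$ is therefore
$$D_d(\theta)^2\,2^{-d^2}\prod_j\eta_j .$$
Each of these $m$ functions is bounded in modulus by $|\theta(\mathrm e^{\mathrm i\omega})|$. By Hadamard's inequality the determinant is at most $(\theta^\top T\theta)^m$. Combining this with (5) and $2^{d^2}\le(\det\mathcal C)^2$ finishes the proof. □

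We can now prove the main bound. It needs no excitation and no prior bound on the input.

**Theorem IV.4.** *There is a universal constant $C$ with the following property. In the setting of Section II, fix $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$,*
$$\bar Q_{m,t}\le\sum_{j=1}^{k}\log\frac{\lambda_{2j}(\bar V_{m,t})}{\lambda_m(\bar V_{m,t})}+2\log\frac1\delta+Cm\log R_t,\tag{6}$$
*where $R_t=m+\lambda^{-1}\max_{s<t}u_s^2+\log(3t/\delta)$.*

*Proof.* Rescaling the input, we may take $\lambda=1$. By Lemma IV.2,
$$Z_t=\int\exp\big(\theta^\top S_t-\tfrac12\theta^\top\bar V_t\theta\big)f(\theta)\,\mathrm d\theta$$
is a nonnegative supermartingale with $Z_0\le1$. By Ville's inequality, with probability at least $1-\delta$ we have $Z_t\le1/\delta$ for all $t$.

Fix such a path and a time $t$, and write $R=R_t>2$. The rest of the argument is deterministic. Since $\lambda_1(\bar V)\le R^2t$, we have $\log\lambda_1(\bar V)\le2R$.

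*Step 1: passing to a Toeplitz matrix.* Replace the inputs from time $t$ onward by zero. Let $T$ be $I$ plus the Gram matrix of all the resulting regressors. This matrix is Toeplitz. It differs from $\bar V$ by at most $m-1$ positive semidefinite terms, each of norm at most $m\max_{s<t}u_s^2$. Hence
$$\bar V\preceq T\preceq R^3\bar V.$$

*Step 2: evaluating the mixture.* Let $\Theta\sim N(\bar V^{-1}S,\bar V^{-1})$, and let $\mathsf E$ denote expectation over $\Theta$. Then $\mathsf E\,\Theta^\top\bar V\Theta=\bar Q+m$. Completing the square and applying Jensen's inequality gives
$$2\log Z_t\ge\bar Q-\log\det\bar V+2\,\mathsf E\log f(\Theta).$$
Now use Lemma IV.3, the inequality $P(T)\ge P(\bar V)$, and Jensen's inequality again:
$$\bar Q\le\Lambda(\bar V)+2\log\frac1\delta+m\log\big(16m^3R^3(\bar Q+m)\big)+4\sum_{j=0}^d\log\big(1+\mathsf E\,|\log|D_j(\Theta)||\big).\tag{7}$$

*Step 3: the last sum.* Each row of $H(\mathcal C\theta)$ has norm at most $4^m|\theta|$. Thus $\log^+|D_j(\theta)|\le m\log(1+4^m|\theta|)$. Since $\mathsf E|\Theta|^2\le\bar Q+m$,
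$$\mathsf E\log^+|D_j(\Theta)|\le C(R+\bar Q)^2.$$

For a lower bound, write $\Theta=\Theta'+\alpha\xi$. Here $\alpha=\lambda_1(\bar V)^{-1/2}$, and $\xi$ is a standard Gaussian vector independent of $\Theta'$. For every complex $\zeta$,
$$\mathsf E\log|\alpha\xi_0-\zeta|\ge\log\alpha-(2\pi)^{-1/2}\int_{-1}^1|\log|v||\,\mathrm dv\ge-(R+1).$$
Condition on $\Theta'$. Factor $D_j$ as a polynomial in its first variable, and apply this estimate to each linear factor. Repeat with the leading coefficient and the next variable. The process uses at most $\deg D_j\le m$ factors and ends at a nonzero integer. Hence $\mathsf E\log|D_j(\Theta)|\ge-m(R+1)$.

Together, the two bounds give $\mathsf E|\log|D_j(\Theta)||\le C(R+\bar Q)^2$. In particular, the expectations in Step 2 are finite.

*Step 4: solving for $\bar Q$.* Inequality (7) becomes
$$\bar Q\le\Lambda(\bar V)+2\log(1/\delta)+C_1m\log(R+\bar Q).$$
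The right side is at most $R^2+2R+C_1R\sqrt{R+\bar Q}$, so $\bar Q\le C_2R^2$. Substituting this inside the logarithm proves (6). □

By (2), the leading term of (6) is at most half of $\log\det(\bar V/\lambda_{\min}(\bar V))$, and hence at most half of the determinant term in Theorem IV.1. For $m\le2$ it vanishes. The theorem makes no assumption on the plant, so it can be inserted in (3) for infinite impulse responses as well.

We have not optimized $C$. The gain is in the leading term, and it matters when the data are poorly conditioned.

**Corollary IV.4.1.** *If the input is bounded and has excitation exponent $\gamma\in[0,1]$ at order $m$, then almost surely*
$$\limsup_{t\to\infty}\frac{Q_{m,t}}{\log t}\le(1-\gamma)\Big\lfloor\frac{m-1}2\Big\rfloor.$$

*Proof.* Apply Theorem IV.4 for all $\lambda,\delta\in\{1/2,1/3,\dots\}$. Almost surely, for each such $\lambda$, we have $\bar Q\le\Lambda(\bar V)+O(\log\log t)$.

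Eventually $V\succeq ct^\gamma I$ for a random $c>0$. Then (2) gives $\Lambda(\bar V)\le(1-\gamma)k\log t+O(1)$, and also $Q\le(1+\lambda/c)\bar Q$. Let $\lambda\to0$. □

### A. A matching lower bound

In this subsection $m\ge3$, the noise is Gaussian, and constants $C$ may depend on $m$. We normalize $\sigma=1$. The controller is tuned to the plant, so it recovers $e_t$ from (1).

Let $\mathcal S=\{\theta\in\mathbb R^m:\theta_i=\theta_{d-i}\}$, a space of dimension $k+1$. Let $\mathcal B\subset\mathcal S$ be a closed ball of small radius $\rho\le1$ around $\theta^\circ=1+z^d$.

The zeros of $\theta^\circ$ are simple and lie on the unit circle. The zero set of any $\theta\in\mathcal B$ is invariant under $z\mapsto\bar z$ and $z\mapsto1/\bar z$. For small $\rho$, the zeros $\zeta_1(\theta),\dots,\zeta_d(\theta)$ therefore stay on the circle and are Lipschitz in $\theta$. Conjugation permutes them in the same way throughout $\mathcal B$.

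The *tracker* with start time $t_0\ge m$ and scale $\beta>0$ has two parts. The first is a least squares recursion on $\mathcal S$. Let $\phi_t$ be the orthogonal projection of $x_{m,t}$ onto $\mathcal S$. Set $\psi_t=\beta\theta^\circ$ for $t\le t_0$, and $W_{t_0}=t_0I$. For $t>t_0$, set
$$W_t=W_{t-1}+\phi_t\phi_t^\top,\qquad\kappa_t=W_t^{-1}\phi_t,\qquad b_t=\psi_{t-1}^\top\phi_t,\qquad\psi_t=\psi_{t-1}+\kappa_t(e_t-b_t).$$

The second part is a bank of oscillators. Let $\vartheta_t$ be the point of $\mathcal B$ nearest to $\psi_t/\beta$. Starting from $w_{j,t_0-m}=1$, set
$$w_{j,t}=\zeta_j(\vartheta_{t-1})\,w_{j,t-1},\qquad u_t=\frac1d\sum_{j=1}^dw_{j,t}.$$
This defines $u_t$ for $t\ge t_0-m$. The input is real, satisfies $|u_t|\le1$, and uses only outputs before time $t$. It has two further properties.

**(P1)** *If $t>t_0$ and $\psi_{t-1}\in\beta\mathcal B$, then $|b_t|\le C\sum_{l=1}^m|\psi_{t-l}-\psi_{t-l-1}|$.*

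To see this, write
$$b_t=\frac1d\sum_jw_{j,t-1}\sum_{i=0}^d\psi_{t-1,i}\prod_{l=1}^i\overline{\zeta_j(\vartheta_{t-1-l})}.$$
Each inner sum vanishes if every $\vartheta_{t-1-l}$ is replaced by $\vartheta_{t-1}=\psi_{t-1}/\beta$. In the error caused by this replacement, the factor $|\psi_{t-1}|\le3\beta$ cancels the Lipschitz constant $1/\beta$ of $\psi\mapsto\vartheta$.

**(P2)** *Any $d$ consecutive regressors $x_{d,t}$ with $t>t_0$ have Gram matrix at least $I/4$.*

These regressors are the rows of a matrix $(u_{t-1+i-l})_{i,l=0}^{d-1}$. That matrix is within $C\rho$ of $F\operatorname{diag}(w_{j,t-1})F^*$, where $F_{ij}=\zeta_j(\theta^\circ)^i/\sqrt d$. The latter matrix is unitary, so it suffices to take $\rho$ small.

**Lemma IV.5.** *For every $\varepsilon>0$ there are $K$ and $B\ge m^2$, depending only on $m$ and $\varepsilon$, such that the following holds. Let $t_0\ge B$ and $N\ge Bt_0$. Run the tracker with $\beta=K/\sqrt{t_0}$, after arbitrary adapted inputs bounded by $1$. Then with probability at least $1-\varepsilon$,*
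$$Q_{m,N}\ge k\log(N/t_0)+\log\log(N/t_0)-B.$$

*Proof.* All sums over time start at $t_0+1$, and they end at $N$ unless indicated. Let $h_t=\phi_t^\top\kappa_t\le m/t_0\le1/2$. The rank one update formulas give
$$W_{t-1}^{-1}-W_t^{-1}=\frac{\kappa_t\kappa_t^\top}{1-h_t},\qquad\frac{\det W_{t-1}}{\det W_t}=1-h_t.$$
Telescoping, and using $-\log(1-h)\le h+h^2$ on $[0,1/2]$, we get
$$\sum|\kappa_t|^2\le\frac m{t_0},\qquad\sum h_t^2\le\frac{m^2}{t_0}\le1,\qquad\sum h_t\ge\log\det\frac{W_N}{t_0}-1.\tag{8}$$

The quantities $\kappa_t,h_t,b_t$ and $E_t=(\sum_{s\le t}b_s^2)^{1/2}$ are predictable. By (8) and the inequalities of Markov and Doob, all of the following hold with probability at least $1-C/A^2$:
$$\sum|\kappa_t|^2e_t^2\le\frac{A^2}{t_0},\qquad\max_t\Big|\sum_{s\le t}\kappa_se_s\Big|\le\frac A{\sqrt{t_0}},$$
$$\Big|\sum h_t(e_t^2-1)\Big|\le A,\qquad\Big|\sum(1-h_t)b_te_t\mathbf 1\{E_t\le1\}\Big|\le A,$$
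$$|S_{t_0}|\le A\sqrt{t_0},\qquad|S_N-S_{t_0}|\le A\sqrt N.$$
Fix $A$ with $C/A^2\le\varepsilon$, work on this event, and put $K=(A+\sqrt m)/\rho$.

*Step 1: the recursion stays in $\beta\mathcal B$.* Suppose $\psi_s\in\beta\mathcal B$ for all $s<t$. By (P1) and (8),
$$E_t\le C\Big(\sum_{s\le t}|\kappa_s|^2(e_s-b_s)^2\Big)^{1/2}\le\frac{C(A+\sqrt m\,E_t)}{\sqrt{t_0}}.$$
Thus $E_t\le1$ if $B$ is large. By Cauchy–Schwarz,
$$|\psi_t-\beta\theta^\circ|\le(A+\sqrt m)/\sqrt{t_0}=\rho\beta.$$
By induction, $E_N\le1$ and $|\psi_N|\le3\beta$.

*Step 2: the fit grows like the determinant.* The vector $\psi_t$ maximizes
$$\sum_{s\le t}\big(2e_s\theta^\top\phi_s-(\theta^\top\phi_s)^2\big)-t_0|\theta-\beta\theta^\circ|^2$$
over $\theta\in\mathcal S$. Call the maximum $\Phi_t$, so that $\Phi_{t_0}=0$. Completing the square gives
$$\Phi_t-\Phi_{t-1}=e_t^2-(1-h_t)(e_t-b_t)^2=h_te_t^2+(1-h_t)(2b_te_t-b_t^2).$$
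Summing, $\Phi_N\ge\log\det(W_N/t_0)-3A-2$.

By (P2), the quadratic form $W_N$ is at least $N/(4d)$ on the $k$-dimensional subspace $\{\theta\in\mathcal S:\theta_d=0\}$. So its top $k$ eigenvalues are at least $N/(4d)$. Let $\nu\ge t_0$ be its remaining eigenvalue. For some $B_1=B_1(m,\varepsilon)$,
$$\Phi_N\ge k\log(N/t_0)+\log(\nu/t_0)-B_1.\tag{9}$$

*Step 3: the last eigenvalue.* The vector $W_N\psi_N=\sum\phi_te_t+t_0\beta\theta^\circ$ has norm at most $(A+2K)\sqrt N$. Expanding in eigenvectors of $W_N$, and enlarging $B_1$,
$$\Phi_N\le\psi_N^\top W_N\psi_N\le\frac{4d}N|W_N\psi_N|^2+\nu|\psi_N|^2\le B_1+9K^2\nu/t_0.$$
Since $k\ge1$, comparison with (9) gives $\nu/t_0\ge\log(N/t_0)/(18K^2)$ when $B$ is large. Insert this in (9). Finally, testing the maximum that defines $Q$ at $\psi_N$ gives
$$Q_{m,N}\ge\Phi_N-2|\psi_N||S_{t_0}|-mt_0|\psi_N|^2\ge\Phi_N-6AK-9mK^2.$$
This proves the lemma after enlarging $B$. □

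**Theorem IV.6.** *Let $m\ge3$ and $0\le\gamma<1$, and consider any plant (1) with Gaussian noise. There are a randomized controller, tuned to the plant and with $|u_t|\le1$, and deterministic times $N_i\to\infty$, such that:*

1. *the input has excitation exponent $1$ at order $m-1$ and exponent $\gamma$ at every order;*
2. *almost surely, $Q_{m,N_i}-Q_{m-1,N_i}-(1-\gamma)k\log N_i\to\infty$.*

*Proof.* Let $K_i,B_i$ be the constants of Lemma IV.5 for $\varepsilon=2^{-i}$. Put $N_0=0$ and, recursively,
$$L_i=B_i+4(N_{i-1}+m),\qquad t_i=\lceil L_iN_i^\gamma\rceil.$$
Because $\gamma<1$, we can choose $N_i$ so large that
$$N_i\ge B_it_i,\qquad\log\log(N_i/t_i)\ge k\log(2L_i)+B_i+3^i.$$
For $N_{i-1}\le t<t_i-m$, let $u_t$ be the $t$-th term of a sequence of independent uniform signs. For $t_i-m\le t<N_i$, use the tracker with start time $t_i$ and scale $K_i/\sqrt{t_i}$.

Fix an order $l$. By the strong law of large numbers, the Gram matrix of the sign sequence over $(t/2,t]$ is $(t/2)I+o(t)$. For $2N_{i-1}\le t\le t_i$, all but $l+m$ of the actual regressors in that window agree with those of the sign sequence. So almost surely, for large $i$, we have $V_{l,t}\succeq tI/3$ on this range.

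For $t_i\le t\le2N_i$, monotonicity then gives $V_{l,t}\succeq(t/2)^\gamma I/3$. On the same range, (P2) gives $V_{d,t}\succeq\min(t,N_i)I/(4d)$. This proves the first claim.

By Lemma IV.5 and the Borel–Cantelli lemma, eventually
$$Q_{m,N_i}\ge(1-\gamma)k\log N_i+3^i.$$
Also, eventually $Q_{d,N_i}\le4d|S_{d,N_i}|^2/N_i$. The right side has mean at most $4d^2$, so it is eventually below $2^i$, again by Borel–Cantelli. This proves the second claim. □

Thus Corollary IV.4.1 is exact. For this controller $\lambda_{\min}(V_{m,t})\to\infty$, so $\bar Q\sim Q$, and both sides of (6) are asymptotic to $(1-\gamma)k\log N_i$ at the times $N_i$. For odd $m$, so is $\frac12\log\det(\bar V/\lambda_m(\bar V))$, since it lies between $\Lambda(\bar V)$ and $k\log(\lambda_1(\bar V)/\lambda_m(\bar V))$. The factor $1/2$ cannot be lowered.

### B. Consistency

Fix a maximal order $M$ and real numbers $p(1),\dots,p(M)$. Consider the criterion
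$$\hat m_t=\arg\min_{1\le m\le M}\big\{\mathrm{RSS}_{m,t}/\sigma^2+p(m)\log t\big\},\tag{10}$$
with ties resolved toward the smaller order. BIC with known variance is the case $p(m)=m$.

Let $\mathcal E_\gamma$ be the class of experiments from Section II in which:

- the plant is FIR of some order $n\in\{1,\dots,M\}$, with $g_n\ne0$;
- $|u_t|\le1$;
- the input has excitation exponent $1$ at order $n$ and exponent $\gamma$ at every order.

**Theorem IV.7.** *Let $0\le\gamma<1$. We have $\hat m_t\to n$ almost surely for every experiment in $\mathcal E_\gamma$ if and only if*
$$p(n+1)-p(n)>(1-\gamma)\lfloor n/2\rfloor\qquad\text{for all }1\le n<M.\tag{11}$$
*If (11) fails at $n$, then every plant of order $n$ admits an experiment in $\mathcal E_\gamma$ with Gaussian noise and $\liminf_t\mathbb P(\hat m_t=n)=0$.*

*Proof.* Assume (11), and let $n$ be the true order. For $m>n$,
$$p(m)-p(n)\ge p(m)-p(m-1)>(1-\gamma)\lfloor(m-1)/2\rfloor.$$
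By (4) and Corollary IV.4.1, order $m$ eventually loses to order $n$.

For $m<n$, let $\tilde G_m$ and $\tilde G_n$ be the unregularized estimates, the first padded with zeros. Then
$$(\mathrm{RSS}_{m,t}-\mathrm{RSS}_{n,t})^{1/2}=\|\tilde G_m-\tilde G_n\|_{V_{n,t}}\ge\lambda_{\min}(V_{n,t})^{1/2}|g_n|-\sigma Q_{n,t}^{1/2}.$$
The right side grows like $\sqrt t$, so order $m$ again eventually loses.

Now suppose (11) fails at $n$. If $n\ge2$, use Theorem IV.6 with $m=n+1$. By (4), order $n+1$ strictly beats order $n$ at all large times $N_i$, almost surely.

If $n=1$, then $p(2)\le p(1)$. With independent sign inputs, $Q_{2,t}-Q_{1,t}$ is $\chi^2_1$ for $t\ge2$. So order $2$ almost surely beats order $1$. □

Summing the increments in (11) shows that the critical penalty is
$$(1-\gamma)\Big\lfloor\frac{(m-1)^2}4\Big\rfloor\log t.$$
In particular, no fixed multiple of the BIC penalty works for every $M$.

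**Remark IV.8.** If (11) fails at some $n\ge2$, one controller defeats the criterion on a dense $G_\delta$ set of plants $G\in\mathbb R^n$. Tune epoch $i$ to a nominal plant $G^{(i)}$, and visit each member of a countable dense set infinitely often. The excitation argument does not depend on the tuning, and Lemma IV.5 applies whenever $G^{(i)}=G$. Hence the set
$$\{G:\liminf_t\mathbb P_G(\hat m_t=n)=0\}$$
is dense. It is a $G_\delta$ because, with Gaussian noise and bounded inputs, the law of a finite record is continuous in $G$ in total variation.

### C. Extension to two inputs

The reduction depends on having only one input.

**Proposition IV.9.** *Consider a plant with two inputs and Gaussian noise. Fit $m\ge1$ taps to each input, and define $V_t,Q_t$ from the stacked regressor in $\mathbb R^{2m}$. For every $\varepsilon>0$ there is a controller, tuned to the plant and with inputs bounded by $1$, such that for each large $N$, with probability at least $1-\varepsilon$,*
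$$Q_N\ge(2m-1)\log(2mN)\ge\log\det\big(V_N/\lambda_{\min}(V_N)\big).$$

*Proof.* First send one isolated unit pulse through each channel, so that $V_t\succeq I$ thereafter. Since $\lambda_1(V_N)\le2mN$, this gives the second inequality.

Next run the tracker's recursion on $\mathcal S=\mathbb R^{2m}$, viewed as pairs of polynomials, with $\theta^\circ=(1,z^d)$. Let $v_t$ be the indicator that $2m-1$ divides $t$. Replace the oscillators by
$$u^1_t=\frac12\sum_{l=0}^d\vartheta^2_{t-1,l}v_{t-l},\qquad u^2_t=-\frac12\sum_{l=0}^d\vartheta^1_{t-1,l}v_{t-l}.$$
Each sum has at most one nonzero term, so the inputs are bounded by $1$. Moreover,
$$b_t=\frac12\sum_{i,l}\big(\psi^1_{t-1,i}\vartheta^2_{t-2-i,l}-\psi^2_{t-1,l}\vartheta^1_{t-2-l,i}\big)v_{t-1-i-l}.$$
This vanishes when every $\vartheta$ is replaced by $\psi_{t-1}/\beta$, which gives (P1).

For the analogue of (P2), delete the last coordinate of the regressor. If $\vartheta\equiv\theta^\circ$, any $2m-1$ consecutive shortened regressors have Gram matrix $I/4$. For small $\rho$, their Gram matrix is therefore always at least $I/8$.

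The proof of Lemma IV.5 uses the inputs only through boundedness, predictability and these two properties. It applies with $k=2m-1$ and different constants. Fix $t_0$ and let $N$ grow. The $\log\log$ term then absorbs the constants. □

## V. Examples

We evaluate the results exactly rather than by simulation. The table shows worst case coefficients of $\log t$ for bounded scalar inputs with $\gamma=0$.

| Order $m$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Bound on $\bar Q$ from Theorem IV.1 | 2 | 3 | 4 | 5 | 10 | 100 |
| Bound from $\log\det(V/\lambda_{\min})$ | 1 | 2 | 3 | 4 | 9 | 99 |
| Exact worst case of $Q$ | 0 | 1 | 1 | 2 | 4 | 49 |
| Critical penalty in (10) | 0 | 1 | 2 | 4 | 20 | 2450 |

By Theorem IV.7, BIC is consistent on $\mathcal E_\gamma$ exactly when $(1-\gamma)\lfloor(M-1)/2\rfloor<1$.

For $\gamma=0$, it can already prefer three taps to a true order of two. In that case the tracker is a single sinusoid with a slowly drifting frequency, and it excites the true model persistently. If excitation of order $\sqrt t$ is guaranteed at every order, BIC is consistent for $M\le4$ and can fail for $M\ge5$.

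## VI. Conclusion

Up to the remainder in (6), feedback through a single input can impose at most half of the log-determinant used in general closed loop bounds. A frequency tracking controller attains the resulting worst case growth rate, and a second input restores the full determinant. The same rate determines which penalties $p(m)\log t$ are consistent on the classes $\mathcal E_\gamma$. We have not determined the best remainder in (6), and our necessity result does not cover data dependent penalties. Regressions that include lagged outputs also remain to be studied.
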